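\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Nat}{\mathbb N}
\newcommand{\Int}{\mathbb Z}
\newcommand{\Pow}{\mathcal P}
\newcommand{\size}{\mathsf{size}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}
\newcommand{\NExpTime}{\textup{\textsc{NExpTime}}}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{Satisfiability Checking for the Graded $\mu$-Calculus\\ with Upward Closed Polynomial Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

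\begin{document}
\maketitle

\begin{abstract}
The graded $\mu$-calculus with polynomial inequalities constrains the numbers of successors that satisfy given formulae. Hausmann and Schr\"oder have shown that its satisfiability problem is in \ExpTime{} if all non-constant monomials have non-negative coefficients. The semantics of fixpoints needs only that each inequality has an upward closed solution set. We show that under this promise, satisfiability remains decidable but becomes \NExpTime-complete when polynomials are given as lists of monomials. The lower bound, derived from the recent hardness result for existential Presburger arithmetic with divisibility, holds already for conjunctions of two modal literals with all numbers in unary. The bound \ExpTime{} does extend to upward closed inequalities whose polynomials are increasing, have logarithmic degree, or are densely encoded. When exponents are written in binary, the problem is \ExpTime-complete for arity two and \NExpTime-complete for arity three. The main tool for the upper bounds is an estimate of the minimal solutions of an upward closed inequality, whose exponent is optimal up to a constant power. We also prove, unconditionally, that eliminating negative coefficients requires a doubly exponential blowup in the worst case.
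\end{abstract}

\section{Introduction}

Arithmetic $\mu$-calculi combine recursive specifications with numerical conditions on the successors of a state. The basic example is the graded $\mu$-calculus~\cite{KSV02}, in which successor counts are compared with constants. Hausmann and Schr\"oder~\cite{HS24} consider the more general modalities $\dia p(\phi_1,\dots,\phi_n)$, where $p$ is an integer polynomial. Such a formula states that
\[
  p(\#\phi_1,\dots,\#\phi_n)>0,
\]
with $\#\phi$ the number of successors that satisfy~$\phi$. One of the leading applications of their generic algorithm for the coalgebraic $\mu$-calculus is that satisfiability in this logic is in \ExpTime.

Some restriction on $p$ is necessary: fixpoints require monotone modalities, and arbitrary polynomials encode Hilbert's tenth problem. The restriction chosen in~\cite{HS24} is that all non-constant monomials have non-negative coefficients, and it is pointed out there that the complexity analysis depends on this choice~\cite[Example~4.3]{HS24}. Monotonicity of the modality, however, amounts only to upward closure of the set $\{v\in\Nat^n\mid p(v)>0\}$. We call such polynomials \emph{upward}. For instance, $X_1X_2-5X_1-5X_2>0$ says that the harmonic mean of two counts exceeds~$10$. This is a monotone condition, although the polynomial is not even an increasing function.

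We determine how far the \ExpTime{} bound extends in this direction. Our main result is that with all upward polynomials admitted, satisfiability is \NExpTime-complete when polynomials are given as lists of monomials. Thus monotonicity alone ensures decidability, but it does not ensure the exponential time bound unless $\ExpTime=\NExpTime$. That bound does survive in several large fragments. The following table summarizes the situation. All entries are completeness results, and upwardness is treated as a promise on the input. The dense encoding lists all coefficients up to the degree, while the other two list the non-zero monomials.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
polynomials & dense & unary exponents & binary exponents\\
\hline
increasing & \ExpTime & \ExpTime & \ExpTime\\
upward, logarithmic degree & \ExpTime & \ExpTime & \ExpTime\\
upward, arity at most $2$ & \ExpTime & \ExpTime & \ExpTime\\
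upward, any fixed arity bound $\ge 3$ & \ExpTime & \ExpTime & \NExpTime\\
upward & \ExpTime & \NExpTime & \NExpTime\\
\hline
\end{tabular}
\end{center}

The upper bounds cannot be obtained by translating into equivalent formulae of the logic of~\cite{HS24}. Such translations exist, but we show that their blowup is necessarily exponential for increasing cubic polynomials in two variables, and doubly exponential for upward polynomials in general.

Our central technical result concerns the size of the minimal solutions of an upward closed inequality. We show that fixing the small entries of a minimal solution lowers the \emph{degree} of the polynomial. It follows that minimal solutions have polynomially many bits in the dense size of the polynomial. For the lower bounds, we express a lexicographic sequence of sign tests by a single polynomial. This lets a monotone modality perform repeated squaring, and then impose an arbitrary equation on an antichain of doubly exponential size.

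\paragraph{Overview of the material}
Section~\ref{sec:prelim} introduces the logics and states the results that we use from~\cite{HS24}. Minimal solutions are estimated in Section~\ref{sec:cut} (Theorem~\ref{thm:cut}). Section~\ref{sec:upper} derives the upper complexity bounds (Theorems~\ref{thm:nexp} and~\ref{thm:exp}). In Section~\ref{sec:lower}, we construct lexicographic sums, show that the estimate is essentially tight (Proposition~\ref{prop:large}), and prove \NExpTime-hardness (Theorem~\ref{thm:hard}). Section~\ref{sec:succ} treats succinctness (Theorem~\ref{thm:succ}).

\paragraph{Related Work}
The closest work is~\cite{HS24}, whose generic theorems we use as black boxes. These build on earlier treatments of the coalgebraic $\mu$-calculus~\cite{FLV10,CKP11}. Linear counting constraints with arbitrary signs have been studied in logics without fixpoints~\cite{DL06,KPS22}. Polynomial counting modalities also appear in work on the expressiveness of graph neural networks~\cite{SBL26}, and increasing polynomials with negative coefficients are used in termination analysis~\cite{NMZ10}.

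Computability of the minimal solutions of an upward closed polynomial inequality can be obtained from the method of Valk and Jantzen~\cite{VJ85}. Bounding minimal elements by separating small from large entries is a familiar idea~\cite{Rac78,YC09}. A plain induction of this kind on the number of variables would suffice for our \NExpTime{} upper bound, but gives doubly exponential estimates even for quadratic polynomials. The drop in degree appears to be new.

Our hardness proofs start from the theorem of Barros, Cadilhac and P\'erez~\cite{BCP26} that existential Presburger arithmetic with divisibility is \NExpTime-hard, together with the solution bound of Lechner, Ouaknine and Worrell~\cite{LOW15}; see also~\cite{Pre26} for prequadratic constraints. These problems involve no monotonicity. What we add is their encoding by monotone modalities. The succinctness argument uses the convexity of polynomials with non-negative coefficients in logarithmic coordinates, known from geometric programming~\cite{DPZ67}.

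\section{Graded $\mu$-Calculi with Polynomial Inequalities}\label{sec:prelim}

\paragraph{Polynomials}
All polynomials have integer coefficients, and degree means total degree. The \emph{norm} $\|p\|$ is the sum of the absolute values of the coefficients of~$p$. Vectors are ordered componentwise, and $v<w$ means $v\le w$ and $v\ne w$. For $p$ in $n$ variables, we put
\[
  S(p)=\{v\in\Nat^n\mid p(v)>0\}.
\]

\begin{defi}[Classes of polynomials]
A polynomial $p$ is \emph{plain} if its non-constant monomials have non-negative coefficients; \emph{increasing} if $p(v)\le p(w)$ for all $v\le w$ in $\Nat^n$; and \emph{upward} if $S(p)$ is upward closed.
\end{defi}

\begin{exa}\label{exa:classes}
Each class is properly contained in the next. For $N\ge1$, the polynomial
\[
  p_N=(X_1-N)^3+X_2-N
\]
is increasing but not plain. The polynomial $X_1X_2-NX_1-NX_2$ is not increasing. It is upward, since it is positive at $(x,y)$ iff $x,y>0$ and $1/x+1/y<1/N$.
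\end{exa}

Coefficients are written in binary unless stated otherwise. The \emph{dense} encoding of a polynomial of degree $d$ in $n$ variables lists all $\binom{n+d}{n}$ coefficients. A \emph{sparse} encoding lists the non-zero monomials, with exponents either in unary or in binary. Every encoding has length at least~$n$. Dense encodings convert in polynomial time into sparse ones, and unary exponents into binary ones.

\paragraph{Syntax and semantics}
Formulae are given by the grammar
\[
 \phi::=\bot\mid\top\mid a\mid\neg a\mid\phi\land\phi\mid\phi\lor\phi\mid
 \dia p(\phi_1,\dots,\phi_n)\mid[p](\phi_1,\dots,\phi_n)\mid Y\mid\mu Y.\,\phi\mid\nu Y.\,\phi,
\]
where $a$ is a propositional atom, $Y$ is a fixpoint variable, and $p$ has $n$ variables. We call $n$ the \emph{arity} of the modality. A formula is \emph{plain} or \emph{upward} if all its polynomials are. The logic of~\cite{HS24} is that of plain formulae. We write $|\chi|$ for the length of a formula $\chi$, and $\size(\chi)$ for its length including the encodings of polynomials.

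A \emph{model} is a multigraph. It has a set $C$ of states, and each state carries a set of atoms and a multiset $\beta\colon C\to\Nat\cup\{\infty\}$ of successors. At such a state, $\#\phi$ is the sum of the \emph{multiplicities} $\beta(y)$ over all $y$ satisfying~$\phi$. The state satisfies $\dia p(\phi_1,\dots,\phi_n)$ iff
\begin{equation}\label{eq:sem}
  v\le(\#\phi_1,\dots,\#\phi_n)\quad\text{for some }v\in S(p).
\end{equation}
The modality $[p]$ is the dual of $\dia p$, and the remaining operators have their usual meaning. Negation of closed formulae is definable by duality. The relational modalities are $\Diamond=\dia{X_1}$ and $\Box=[X_1]$.

If $p$ is upward and the counts are finite, then~\eqref{eq:sem} just says that $p(\#\phi_1,\dots,\#\phi_n)>0$. For plain $p$, this holds also for infinite counts, with $0\cdot\infty=0$. Conversely, the condition $p(\#\phi_1,\dots,\#\phi_n)>0$ is monotone in the arguments only if $p$ is upward, since any $v\le w$ in $\Nat^n$ are the cardinalities of suitable sets $A_i\subseteq A'_i$.

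For distinct atoms $a_1,\dots,a_n$ and $w\in\Nat^n$, the \emph{star} with multiplicities $w$ has a root and leaves $y_1,\dots,y_n$. The root satisfies no atoms, and its successors are the $y_i$, with multiplicities~$w_i$. The leaf $y_i$ has no successors and satisfies only the atom~$a_i$.

\paragraph{Generic results}
Condition~\eqref{eq:sem} is monotone and depends only on the counts. It therefore defines a monotone predicate lifting for the multiset functor, so our logics are coalgebraic $\mu$-calculi.

A \emph{one-step pair} $(\gamma,\Theta)$ over a finite set $V$ consists of a set $\Theta\subseteq\Pow(V)$ and a set $\gamma$ of modalities applied to elements of~$V$, in which each element of $V$ occurs exactly once. It is \emph{satisfiable} if some multiset on $\Theta$ satisfies all of $\gamma$ when $a\in V$ is interpreted as $\{u\in\Theta\mid a\in u\}$. In the \emph{strict one-step satisfiability problem}, only $\gamma$ counts towards the input size. (Atoms are nullary modalities. In one-step pairs they need only a check for clashes, which we omit.)

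\begin{thm}[Hausmann and Schr\"oder \cite{HS24}]\label{thm:HS}
The following hold in every coalgebraic $\mu$-calculus, for closed formulae~$\chi$.
\begin{enumerate}
\item If $\chi$ is satisfiable, then it has a model with at most $2^{|\chi|^{O(1)}}$ states.
\item If strict one-step satisfiability is in \ExpTime, then so is satisfiability.
\item Whether a state satisfies $\chi$ is determined by which modal literals in the Fischer-Ladner closure of $\chi$ it satisfies. This closure has at most $|\chi|$ elements.
\end{enumerate}
\end{thm}

Here a \emph{modal literal} is a formula whose outermost operator is a modality. Items (1) and (2) are Corollary~5.6 and Theorem~6.5 of~\cite{HS24}; higher arities are discussed in Remark~3.12 there. Item~(3) follows from correctness of the model checking game~\cite[Theorem~3.15]{HS24}. Indeed, until a modal literal is reached, a play stays at the same state and the rules do not depend on the model. At a modal literal, the existential player wins iff the literal is true.

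\begin{rem}[The promise]
For any polynomial $f$, the formula $\dia{1-f^2}(a_1,\dots,a_n)$ is satisfiable iff $f$ has a zero in $\Nat^n$. Unrestricted satisfiability is thus undecidable~\cite{Mat70}. So is upwardness, because $1-f^2-X_{n+1}$ is upward iff $f$ has no such zero. Our algorithms are correct on all upward formulae of the respective fragment and need no certificate of upwardness. Our lower bounds hold for efficiently recognizable classes of upward formulae (Remark~\ref{rem:recog}).
\end{rem}

\section{Cut-Offs}\label{sec:cut}

By Dickson's lemma, $S(p)$ has only finitely many minimal elements. Their size determines how far a modality can count.

\begin{defi}[Cut-off]
The \emph{cut-off} $\cut(p)$ of an upward polynomial $p$ is the least natural number that bounds all entries of all minimal elements of $S(p)$.
\end{defi}

\begin{lem}[Truncation]\label{lem:trunc}
Let $p$ be upward, and let $B\ge\cut(p)$ be an integer. A vector $w\in(\Nat\cup\{\infty\})^n$ lies above an element of $S(p)$ iff $p(\min(w,B))>0$, with the minimum taken in each entry. Hence replacing every multiplicity $k$ with $\min(k,B)$ does not affect the meaning of $\dia p$ or~$[p]$.
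\end{lem}
\begin{proof}
The vectors $w$ and $\min(w,B)$ lie above the same minimal elements of $S(p)$. For the second claim, the replacement leaves $\min(\sum_{y\in A}\beta(y),B)$ unchanged for every set~$A$.
\end{proof}

Increasing polynomials have small cut-offs for a simple reason.

\begin{lem}[Increasing polynomials]\label{lem:incr}
If $p$ is increasing and has degree $d$, then $\cut(p)\le d(|p(0)|+1)$.
\end{lem}
\begin{proof}
Let $m$ be minimal in $S(p)$, with $m_i>0$. Let $g(t)$ be the value of $p$ at $m$ with the $i$-th entry replaced by~$t$. Then $p(0)\le g(t)\le0<g(m_i)$ for $t=0,\dots,m_i-1$. So $g$ is not constant, and takes each of the values $p(0),\dots,0$ at most $d$ times.
\end{proof}

Upward polynomials need not be bounded below, and require a different argument. For $f=\sum_\alpha c_\alpha X^\alpha$, put $\hat f(t)=\sum_\alpha|c_\alpha|t^{|\alpha|}$, where $|\alpha|$ is the degree of $X^\alpha$. We use two immediate properties:
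\begin{enumerate}
\item[(a)] If $g$ arises from $f$ by substituting numbers in $[0,t]$ for some or all variables, then $\hat g(t)\le\hat f(t)$.
\item[(b)] If $f$ has degree at most $k$ and $0<t\le t'$, then $\hat f(t')\le(t'/t)^k\hat f(t)$.
\end{enumerate}
We call an integer $R$ a \emph{scale} for a non-zero polynomial $f$ of degree $k$ if
\[
  R\ge2k^k\qquad\text{and}\qquad\hat f(R)\le R^{k+1},
\]
where $0^0=1$.

\begin{lem}[Degree drop]\label{lem:drop}
Let $f$ be upward of degree $k\ge1$, with scale~$R$. Let $m$ be minimal in $S(f)$, and put $I=\{i\mid m_i>R^3\}$. Then every monomial of degree $k$ in $f$ contains a variable $X_i$ with $i\notin I$.
\end{lem}
\begin{proof}
Write $f=h+l$, where $h$ is homogeneous of degree $k$ and $l$ collects the monomials of smaller degree. For $u\in\Nat^n$, the polynomial $t\mapsto f(m+tu)$ is positive on $\Nat$ since $f$ is upward. Its coefficient at $t^k$ is $h(u)$. Hence $h\ge0$ on $\Nat^n$.

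Suppose that the claim fails. Then $I\ne\emptyset$, and $h$ remains non-zero when the variables outside $I$ are set to~$0$. A non-zero polynomial of degree $k$ does not vanish on a grid with $k+1$ points in each direction. So there is $u\in\{0,\dots,k\}^n$, zero outside~$I$, such that $h(u)\ne0$, and therefore $h(u)\ge1$.

Put $t=2k^{k-1}R^2$, so that $R\le kt\le R^3$. By (a) and (b),
\[
  |l(tu)|\le\hat l(kt)\le(kt/R)^{k-1}R^{k+1}=t^k/2 .
\]
Since $h(tu)\ge t^k$, we obtain $tu\in S(f)$. But $tu$ vanishes outside $I$ and has entries at most $R^3$. Thus $tu<m$, contradicting minimality.
\end{proof}

\begin{thm}[Cut-off bound]\label{thm:cut}
Let $p$ be an upward polynomial of degree $d\ge1$ in $n$ variables, and put $\rho=\min(n,d)$. Then
\[
  \cut(p)\le\max(\|p\|,2d^d)^{E},\qquad\text{where }E=(1+3d/\rho)^\rho .
\]
Moreover, $E\le4^d$ and $E\le(1+3d/n)^n\le\binom{n+d}{n}^3$.
\end{thm}
\begin{proof}
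Let $E(n,k)$ be the maximum of $\prod_{i=1}^n(1+3\delta_i)$ over all $\delta_1,\dots,\delta_n\in\Nat$ with sum at most~$k$. We show by induction on $k$ that
\[
  \cut(f)\le R^{E(n,k)}
\]
whenever $f$ is a non-zero upward polynomial of degree $k$ in $n$ variables with scale~$R$.

For $k=0$, the cut-off is~$0$. Let $k\ge1$, and take $m$ and $I$ as in Lemma~\ref{lem:drop}. The entries outside $I$ obey the bound because $E(n,k)\ge4$. Suppose that $I\neq\emptyset$, and let $g$ arise from $f$ by substituting $m_i$ for $X_i$ for all $i\notin I$. Then $g$ is upward, and the restriction of $m$ to $I$ is minimal in $S(g)$; in particular, $g\ne0$. By Lemma~\ref{lem:drop}, we have $|I|<n$, and $g$ has degree $k'=k-\delta$ for some $\delta\ge1$.

Put $B=R^3$ and $R'=R^{1+3\delta}=B^\delta R$. Using (b), (a) and (b) in turn, we get
\[
  \hat g(R')\le(R'/B)^{k'}\hat g(B)\le(R'/B)^{k'}\hat f(B)
  \le(R'/B)^{k'}(B/R)^kR^{k+1}=(R')^{k'+1}.
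\]
So $R'$ is a scale for~$g$. By induction, the entries of $m$ in $I$ are at most $R^{(1+3\delta)E(|I|,k')}\le R^{E(n,k)}$. This completes the induction.

Now $R=\max(\|p\|,2d^d)$ is a scale for $p$, as $\hat p(R)\le\|p\|R^d$. We have $E(n,d)\le4^d$ because $1+3\delta\le4^\delta$ for $\delta\in\Nat$. We have $E(n,d)\le(1+3d/n)^n$ by the inequality of arithmetic and geometric means. Since $(1+3d/x)^x$ increases with $x$, the smaller of these two bounds is~$E$. Finally, $1+3d/n\le(1+d/n)^3$ and $(1+d/n)^n\le\prod_{i=1}^n(1+d/i)=\binom{n+d}{n}$.
\end{proof}

\begin{cor}\label{cor:bits}
In all encodings, the cut-off of an upward polynomial has at most exponentially many bits. In the dense encoding, it has polynomially many bits.
\end{cor}

\section{One-Step Satisfiability and Upper Bounds}\label{sec:upper}

We first treat the full logic.

\begin{thm}[Nondeterministic exponential time]\label{thm:nexp}
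Satisfiability of upward formulae is in \NExpTime, even with binary exponents.
\end{thm}
\begin{proof}
A satisfiable formula $\chi$ has a model with an exponentially large set $C$ of states, by Theorem~\ref{thm:HS}(1). By Lemma~\ref{lem:trunc} and Corollary~\ref{cor:bits}, we may assume that its multiplicities are finite and have exponentially many bits. Guess such a model, and evaluate $\chi$ by nested fixpoint iteration. This evaluates each subformula at most $(|C|+1)^{|\chi|}$ times, which is singly exponential. A modal step evaluates a polynomial of at most exponential degree on numbers with exponentially many bits, and so takes exponential time.
\end{proof}

For deterministic bounds, we turn to one-step pairs $(\gamma,\Theta)$ over~$V$. Define a matrix $M\in\{0,1\}^{V\times\Theta}$ as follows. If $a$ is an argument of some $\dia p$, then $M_{a,u}=1$ iff $a\in u$. If $a$ is an argument of some $[p]$, then $M_{a,u}=1$ iff $a\notin u$. Say that $w\in\Nat^V$ \emph{meets} $\gamma$ if
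\begin{align*}
  (w_{a_1},\dots,w_{a_n})&\in S(p)&&\text{for all }\dia p(a_1,\dots,a_n)\in\gamma,\\
  (w_{a_1},\dots,w_{a_n})&\notin S(p)&&\text{for all }[p](a_1,\dots,a_n)\in\gamma.
\end{align*}
Let $B$ bound the cut-offs of the polynomials in~$\gamma$. By Lemma~\ref{lem:trunc}, the pair is satisfiable iff $M\beta$ meets $\gamma$ for some $\beta\in\Nat^\Theta$, and we may then take all entries of $\beta$ to be at most~$B$.

When $B$ is small, the counter method of~\cite{KSV02,HS24} applies.

\begin{lem}[Small cut-offs]\label{lem:small}
For any class of upward polynomials whose cut-offs have polynomially many bits, strict one-step satisfiability is in \ExpTime.
\end{lem}
\begin{proof}
Whether $M\beta$ meets $\gamma$ depends only on $\min(M\beta,B)$. The vectors of this form are those reachable from $0$ in $\{0,\dots,B\}^V$ by adding columns of $M$ and truncating at~$B$. We compute them in time polynomial in $(B+2)^{|V|}$, and test each of them in exponential time.
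\end{proof}

With binary exponents, cut-offs can be doubly exponential already for two variables (Proposition~\ref{prop:large}). This case is nevertheless no harder.

\begin{lem}[Arity two]\label{lem:two}
For upward polynomials in at most two variables, strict one-step satisfiability is in \ExpTime, even with binary exponents.
\end{lem}
\begin{proof}
Take $B$ with exponentially many bits, as in Corollary~\ref{cor:bits}. Let $p$ have two variables, and put $H=\|p\|$. If $S(p)\ne\emptyset$, then the univariate polynomial $p(T,T)$ is eventually positive. Its leading coefficient is then at least~$1$, and the absolute values of its other coefficients sum to less than~$H$. Hence $p(H,H)>0$. In any case, membership in $S(p)$ is thus constant on $[H,\infty)^2$.

The rest of $\Nat^2$ is covered by $2H$ half-lines parallel to the axes. On each of them, membership changes at most once, at a point that we find by binary search up to~$B$. So in exponential time, we can write both $S(p)$ and its complement as unions of at most $2H+1$ products of intervals. For one variable, both sets are intervals, and are found in the same way.

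There are exponentially many ways to choose one such product for each element of~$\gamma$. Each choice imposes lower and upper bounds on the entries of~$M\beta$. After adding slack variables, we obtain a system $Ax=b$ over $\Nat$ with $m\le2|V|$ equations and $k\le2^{|V|}+m$ unknowns, where $A$ has entries in $\{-1,0,1\}$. The entries of $b$ have exponentially many bits. Since $\beta$ may be bounded by $B$, it suffices to look for solutions with entries below $2^L$, for an exponentially large~$L$.

We solve the system digit by digit, as in~\cite{BC96}. Compute the set $D=\{Ay\mid y\in\{0,1\}^k\}\subseteq[-k,k]^m$ by adding one column at a time. Then compute
\[
  T_0=\{b\},\qquad T_{j+1}=\{(t-z)/2\mid t\in T_j,\ z\in D\}\cap\Int^m .
\]
By induction, $T_j$ consists of the integer vectors of the form $(b-Ax)/2^j$ with $x\in\{0,\dots,2^j-1\}^k$. So a solution of the required size exists iff $0\in T_L$. Moreover, each element of $T_j$ differs from $b/2^j$ by at most $k$ in every entry. Hence $|T_j|\le(2k+1)^m$, and the computation takes exponential time.
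\end{proof}

\begin{thm}[Exponential time]\label{thm:exp}
Satisfiability of upward formulae $\chi$ is \ExpTime-complete under each of the following restrictions.
\begin{enumerate}
\item Polynomials are densely encoded.
\item Exponents are unary, and arities are bounded by a fixed positive constant.
\item All degrees are at most $c\log_2\size(\chi)$, for a fixed $c\ge1$.
\item All polynomials are increasing.
\item All arities are at most two.
\end{enumerate}
In the last three cases, exponents may be binary.
\end{thm}
\begin{proof}
Hardness is inherited from the relational $\mu$-calculus~\cite{FL79}. For the upper bounds, we use Theorem~\ref{thm:HS}(2). In case~(1), Lemma~\ref{lem:small} applies by Corollary~\ref{cor:bits}. Case~(2) reduces to case~(1). In case~(3), pad the encoding of each modality to length $\size(\chi)$. Lemma~\ref{lem:small} then applies by Theorem~\ref{thm:cut}, as $E\le4^d$. In case~(4), it applies by Lemma~\ref{lem:incr}. Case~(5) follows from Lemma~\ref{lem:two}.
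\end{proof}

\section{Lexicographic Sums and Lower Bounds}\label{sec:lower}

We next identify equations that can be expressed by monotone modalities.

\begin{defi}[Sharp polynomials]
A polynomial $q$ is \emph{sharp} if for all $v<w$ in $\Nat^n$, $q(v)\ge0$ implies $q(w)>0$. Then both $q$ and $q+1$ are upward, and for closed $\phi_1,\dots,\phi_n$ we put
\[
  \Zero_q(\phi_1,\dots,\phi_n)=\dia{q+1}(\phi_1,\dots,\phi_n)\land[q](\neg\phi_1,\dots,\neg\phi_n).
\]
\end{defi}

\begin{lem}\label{lem:zero}
Let $q$ be sharp. A state satisfies $\Zero_q(\phi_1,\dots,\phi_n)$ iff $w=(\#\phi_1,\dots,\#\phi_n)$ has finite entries and $q(w)=0$.
\end{lem}
\begin{proof}
By~\eqref{eq:sem}, the formula says that among the finite vectors $v\le w$, some has $q(v)\ge0$ and none has $q(v)>0$. If $w$ is a zero of~$q$, this holds by sharpness. Conversely, suppose that it holds, and take $v\le w$ with $q(v)=0$. If $v\ne w$, then we can increment an entry of $v$ and stay below~$w$. This makes $q$ positive, a contradiction.
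\end{proof}

\begin{defi}[Lexicographic representation]
A polynomial $q$ \emph{represents} a sequence $t_0,\dots,t_r$ of polynomials if for every $v\in\Nat^n$, the sign of $q(v)$ is that of the first non-zero number among $t_0(v),\dots,t_r(v)$, with $q(v)=0$ if there is none.

The sequence is \emph{triangular} if the variables can be partitioned into blocks numbered $0,\dots,k$, where $k\le r$, as follows: for each $j\le k$, the polynomial $t_j$ uses only blocks $0,\dots,j$, and is strictly increasing on $\Nat^n$ in every variable of block~$j$.
\end{defi}

The zeros of $q$ are then the common zeros of the~$t_j$. Note that triangularity places no condition on $t_{k+1},\dots,t_r$.

\begin{lem}\label{lem:tri}
Every polynomial that represents a triangular sequence is sharp.
\end{lem}
\begin{proof}
Let $v<w$, and let $j$ be the first block on which they differ. Then $t_i(v)=t_i(w)$ for $i<j$, and $t_j(v)<t_j(w)$. So $(t_i(v))_i$ is lexicographically smaller than $(t_i(w))_i$. If the former is lexicographically non-negative, then the latter is lexicographically positive.
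\end{proof}

Every sequence has a short representation. In particular, the degree grows only linearly with the length of the sequence in the first of the following two constructions.

\begin{lem}[Lexicographic sums]\label{lem:lex}
Let $t_0,\dots,t_r$ be polynomials in $n$ variables, of degree at most $c$ and norm at most~$H$. Let $K>(r+1)(n+1)H$ be an integer. Put $P_j=1+\sum_X X^{jc}$, where $X$ ranges over all $n$ variables.
\begin{enumerate}
\item The sequence is represented by $\sum_{j=0}^rK^{r-j}P_{r-j}\,t_j$.
\item If $t_0=X_0-2$ and $K=2^\ell$, then it is also represented by
\[
  KP_{r+1}\,t_0+\sum_{j=0}^rX_0^{\ell(r-j)}P_{r-j}\,t_j .
\]
This polynomial has norm at most $(n+1)H(K+r+1)$ and degree at most $r\ell+(r+1)c+1$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $v\in\Nat^n$, and let $h$ be the maximum of $1$ and the entries of~$v$. Then
\[
  h^{jc}\le P_j(v)\le(n+1)h^{jc}\qquad\text{and}\qquad|t_j(v)|\le Hh^c .
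\]

(1) If all $t_j(v)$ vanish, then so does the sum. Otherwise, let $j$ be the first index with $t_j(v)\ne0$. The $j$-th summand has the sign of $t_j(v)$, and its absolute value is at least $K^{r-j}h^{(r-j)c}$. There are at most $r$ later summands, each of absolute value at most $K^{r-j-1}(n+1)Hh^{(r-j)c}$. By the choice of~$K$, they do not change the sign.

(2) Let $v_0$ be the value of~$X_0$. If $v_0\ge2$, then the sum over $j$ has the required sign by~(1), applied with $v_0^\ell\ge K$ in place of~$K$. The additional summand vanishes if $v_0=2$. If $v_0>2$, then it is positive, as is the required sign. If $v_0\le1$, then the required sign is negative. The additional summand is then at most $-Kh^{(r+1)c}$, while the sum over $j$ has absolute value at most $(r+1)(n+1)Hh^{(r+1)c}$. The bounds on norm and degree can be read off the expression.
\end{proof}

\begin{prop}[Large cut-offs]\label{prop:large}
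For all $n,c\ge2$, there is a sharp polynomial $q$ in $n$ variables, with $O(n^2)$ monomials, degree at most $nc$ and norm $n^{O(n)}$, such that
\[
  \cut(q+1)\ge2^{c^{n-1}}.
\]
The formula $\Zero_q(a_0,\dots,a_{n-1})$ is satisfiable and forces $\#a_{n-1}=2^{c^{n-1}}$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:lex}(1), with $H=3$ and $K=3n(n+1)+1$, to the triangular sequence
\[
  X_0-2,\quad X_1-X_0^c,\quad\dots,\quad X_{n-1}-X_{n-2}^c .
\]
The only zero of the resulting polynomial $q$ is $(2,2^c,\dots,2^{c^{n-1}})$. By sharpness, it is minimal in $S(q+1)$. The last claim follows from Lemma~\ref{lem:zero}, using a star as the model.
\end{proof}

\begin{rem}[Tightness]
For these polynomials, the exponent in Theorem~\ref{thm:cut} satisfies $E\le(1+3c)^n$, and the base has $O(nc\log(nc))$ bits. Taking $c=2$ and noting that $7^{1/3}<2$, we see that $E$ cannot be replaced with its cube root. Also for $c=2$, degree at most $2n$ suffices to force counts with more than $2^{n-1}$ bits. By padding, exponentially bounded multiplicities therefore fail to suffice under any superlogarithmic bound on degrees.
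\end{rem}

We now turn to complexity. A formula of \emph{existential Presburger arithmetic with divisibility} (EPAD) is a Boolean combination of atoms $f\le g$ and $f\mid g$, where $f,g$ are linear polynomials in integer variables.

\begin{thm}[Barros et al.~\cite{BCP26}; Lechner et al.~\cite{LOW15}]\label{thm:epad}
Satisfiability in EPAD is \NExpTime-hard~\cite{BCP26}. Every satisfiable formula of EPAD has a solution whose bit length is at most exponential in the size of the formula~\cite{LOW15}.
\end{thm}

We need a routine reformulation. A \emph{square system} is a finite set of equations of the forms $Z_k=1$, $Z_k=Z_i+Z_j$ and $Z_k=Z_i^2$, to be solved over~$\Nat$.

\begin{cor}\label{cor:systems}
Let $\mathcal L\in\NExpTime$. From a word $x$, one can compute in polynomial time a square system $\Sigma$ and a number $s\ge1$ in unary with the following properties. If $x\in\mathcal L$, then $\Sigma$ has a solution with all values at most $2^{2^s}$. If $x\notin\mathcal L$, then $\Sigma$ has no solution.
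\end{cor}
\begin{proof}
Reduce $\mathcal L$ to EPAD, and push negations to the atoms, turning $\neg(f\le g)$ into $g+1\le f$. For each literal, take fresh variables $u\in\Int$ and $y,y'\in\Nat$. Replace $f\le g$ with $f+y=g$, and $f\mid g$ with $uf=g$. Replace $f\nmid g$ with
\[
  (f=0\land g^2=1+y)\lor\big(g=uf+1+y\land f^2=(1+y)^2+1+y'\big).
\]
Combine equations $P=0$ and $Q=0$ into $P^2+Q^2=0$ for conjunction, and into $PQ=0$ for disjunction. This yields one equation, given by an arithmetic circuit of polynomial size.

Represent integer variables and gate values as differences of natural numbers, and build constants from $1$ by additions. Express products through $(y+y')^2=y^2+(y')^2+2yy'$, and $Z=0$ through $Z=Z+Z$. The result is an equisatisfiable square system. A solution as in Theorem~\ref{thm:epad} extends to this system by polynomially many arithmetic operations, including division with remainder. Each operation multiplies the bit length by at most a constant, so all values have exponentially many bits.
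\end{proof}

\begin{thm}[\NExpTime-completeness]\label{thm:hard}
Satisfiability of upward formulae in sparse encoding is \NExpTime-complete. Hardness holds under each of the following restrictions.
\begin{enumerate}
\item Formulae have the form $\dia{q+1}(a_1,\dots,a_n)\land[q](\neg a_1,\dots,\neg a_n)$, with both coefficients and exponents in unary.
\item Exponents are binary, arities are at most three, and formulae contain neither fixpoints nor nested polynomial modalities.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:nexp}. Take $\Sigma$ and $s$ as in Corollary~\ref{cor:systems}. Let $Z_1,\dots,Z_m$ be the unknowns of~$\Sigma$, and put $N=2^{2^s}$.

(1) In the variables $X_0,\dots,X_s,Z_0,\dots,Z_m$, consider the sequence
\begin{align*}
  t_0&=X_0-2, & t_{s+1}&=Z_0+Z_1+\dots+Z_m-mX_s,\\
  t_j&=X_j-X_{j-1}^2\quad(1\le j\le s), & t_{s+2}&=\textstyle\sum_{(f=g)\in\Sigma}(f-g)^2 .
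\end{align*}
It is triangular, with blocks $\{X_0\},\dots,\{X_s\},\{Z_0,\dots,Z_m\}$. Its members have degree at most~$4$ and norm at most $9|\Sigma|+2m+3$. Let $q$ be given by Lemma~\ref{lem:lex}(2), with the least admissible~$\ell$. The norm and degree of $q$ are polynomially bounded, so its unary encoding is computable in polynomial time. By Lemma~\ref{lem:tri}, $q$ is sharp.

At a zero of~$q$, we have $X_s=N$, and $Z_1,\dots,Z_m$ solve~$\Sigma$. Conversely, a solution of $\Sigma$ with all values at most $N$ extends to a zero of~$q$, with $Z_0=mN-Z_1-\dots-Z_m$. So $q$ has a zero iff $x\in\mathcal L$. Every vector of counts is realized by a star. By Lemma~\ref{lem:zero}, the formula $\Zero_q(a_1,\dots,a_n)$, where $n=s+m+2$, is therefore satisfiable iff $x\in\mathcal L$.

(2) For $e\in\{1,2\}$, apply Lemma~\ref{lem:lex}(1), with $c=2^s$, $H=3$ and $K=25$, to the triangular sequence
\[
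  X_0-2,\qquad X_1^e+X_2-X_0^{2^s}.
\]
This gives a sharp polynomial $q_e$ in three variables, whose encoding has length $O(s)$. Fix an atom~$o$, and put $\Eq_e(\phi,\psi)=\Zero_{q_e}(o,\phi,\psi)$. By Lemma~\ref{lem:zero}, this formula says that $\#o=2$ and $(\#\phi)^e+\#\psi=N$. Using further atoms $a_i,b_i$ for $1\le i\le m$, form the conjunction of
\begin{itemize}
\item $\Eq_1(a_i,b_i)$ for all $i$, and $\Box(\neg a_j\lor\neg b_k)$ for all $j,k$;
\item $\Zero_{X_1-1}(a_k)$ for each equation $Z_k=1$;
\item $\Eq_1(a_i,a_j\lor b_k)$ for each equation $Z_k=Z_i+Z_j$;
\item $\Eq_2(a_i,b_k)$ for each equation $Z_k=Z_i^2$.
\end{itemize}
The first group ensures that $\#b_k=N-\#a_k$ and $\#(a_j\lor b_k)=\#a_j+\#b_k$. Given this, the other groups say precisely that the numbers $\#a_i$ solve~$\Sigma$. Conversely, let $z_1,\dots,z_m\le N$ solve~$\Sigma$. Then the conjunction holds at the root of the star with multiplicities $2$ for~$o$, $z_i$ for~$a_i$, and $N-z_i$ for~$b_i$.
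\end{proof}

\begin{rem}[Recognizable classes]\label{rem:recog}
The hardness does not come from the promise. The polynomials in~(2) depend only on~$s$. Those in~(1) have the form $q$ or $q+1$, where $q$ is determined by $s,m,\ell$ and $t_{s+2}$. This shape can be recognized in polynomial time. We try all $s,m,\ell$ up to the length of the encoding, recover $t_{s+2}$ by subtracting the other summands and dividing by $P_0=n+1$, and check the hypotheses of Lemma~\ref{lem:lex}. Every polynomial that passes this test is upward.
\end{rem}

\section{Succinctness}\label{sec:succ}

As observed for plain polynomials in~\cite[Example~2.1]{HS24}, one can replace $\dia p(\phi_1,\dots,\phi_n)$ with the disjunction, over the minimal $m\in S(p)$, of the graded formulae stating that $\#\phi_i\ge m_i$ for all~$i$. This works for every upward~$p$ and uses at most $(\cut(p)+1)^n$ disjuncts. By Corollary~\ref{cor:bits}, every upward formula thus has an equivalent graded formula of doubly exponential size. For increasing polynomials, the size is singly exponential by Lemma~\ref{lem:incr}.

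We show that these blowups are unavoidable even if all plain polynomials are available in the target logic. The reason is that a plain inequality cannot follow the boundary of $S(p_N)$, for $p_N$ as in Example~\ref{exa:classes}.

\begin{lem}[Separation]\label{lem:sep}
Let $k\ge1$ and $N\ge3k^4$. For $0\le j\le k$, put
\[
  v_j=(N-j,\,N+j^3)\qquad\text{and}\qquad v_j^+=(N-j,\,N+j^3+1).
\]
If $g$ is a plain polynomial in two variables, then at most two indices $j$ satisfy $g(v_j)\le0<g(v_j^+)$.
\end{lem}
\begin{proof}
Suppose that $i<j<l$ are three such indices. Put
\begin{align*}
 D_1&=\ln(N-i)-\ln(N-j), & G_1&=\ln(N+j^3+1)-\ln(N+i^3),\\
 D_2&=\ln(N-j)-\ln(N-l), & G_2&=\ln(N+l^3)-\ln(N+j^3+1).
\end{align*}
We use that $(y-x)/y\le\ln y-\ln x\le(y-x)/x$ for $0<x\le y$. Since $N\ge k^4+k^2+k$, we also have $(N-k)/(N+k^3)\ge k/(k+1)\ge j/(j+1)$. Hence
\[
 \frac{G_1}{D_1}\le\frac{j^3-i^3+1}{j-i}\le3j^2
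 \qquad\text{and}\qquad
 \frac{G_2}{D_2}\ge\frac{l^3-j^3-1}{l-j}\cdot\frac{N-k}{N+k^3}\ge(3j^2+3j)\frac{j}{j+1}=3j^2 .
\]
Put $\lambda=D_2/(D_1+D_2)$, and let $w=v_i^\lambda v_l^{1-\lambda}$ be the weighted geometric mean, taken in each entry. Then
\begin{align*}
 \ln w_1-\ln(N-j)&=\lambda D_1-(1-\lambda)D_2=0,\\
 \ln w_2-\ln(N+j^3+1)&=\frac{D_1G_2-D_2G_1}{D_1+D_2}\ge0 .
\end{align*}
So $v_j^+\le w$, and hence $g(v_j^+)\le g(w)$ because $g$ is plain. Applying the weighted inequality of arithmetic and geometric means to each non-constant monomial gives
\[
  g(w)\le\lambda g(v_i)+(1-\lambda)g(v_l)\le0 .
\]
This contradicts $g(v_j^+)>0$.
\end{proof}

\begin{thm}[Succinctness]\label{thm:succ}
The following bounds hold for closed plain formulae, which may contain fixpoints and polynomials of any size.
\begin{enumerate}
\item For $N\ge3$, every plain formula equivalent to $\dia{(X_1-N)^3+X_2-N}(a_1,a_2)$ has length at least $N^{1/4}/3$.
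\item For $s\ge2$, there is an upward formula of size polynomial in $s$, in sparse encoding with all numbers in unary, such that every equivalent plain formula has length at least $2^{2^{s-2}}/3$.
\end{enumerate}
The same bounds hold for the cardinality of the Fischer-Ladner closure.
\end{thm}
\begin{proof}
Let $\chi$ be plain, and consider stars with varying multiplicities~$w$. The truth of closed formulae at the leaves does not depend on~$w$. At the root, each count $\#\psi$ is therefore the sum of a fixed set of entries of~$w$. Hence every modal literal in the closure of $\chi$ expresses at the root a condition $g(w)>0$ or its negation, where $g$ is plain. By Theorem~\ref{thm:HS}(3), these conditions determine whether the root satisfies~$\chi$.

(1) Put $k=\lfloor(N/3)^{1/4}\rfloor$. We have $p_N(v_j)=0$ and $p_N(v_j^+)=1$ for $0\le j\le k$. An equivalent plain formula thus distinguishes the stars for $v_j$ and $v_j^+$, so one of its conditions $g$ does. Since $g$ is increasing, this means that $g(v_j)\le0<g(v_j^+)$. By Lemma~\ref{lem:sep}, the closure contains at least $(k+1)/2\ge N^{1/4}/3$ modal literals.

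(2) Apply Lemma~\ref{lem:lex}(2), with $c=3$, $H=10$ and the least admissible $\ell$, to the sequence
\[
  X_0-2,\quad X_1-X_0^2,\quad\dots,\quad X_s-X_{s-1}^2,\quad(Z_1-X_s)^3+Z_2-X_s .
\]
It is triangular, with last block $\{Z_1,Z_2\}$. We obtain an upward polynomial $q$ whose norm and degree are polynomial in~$s$. Take the formula $\dia q(a_1,\dots,a_{s+3})$.

Consider only stars in which the multiplicity corresponding to $X_j$ is $2^{2^j}$, for $0\le j\le s$. On these, $q$ has the sign of $p_N(Z_1,Z_2)$, where $N=2^{2^s}$. Plain polynomials remain plain when natural numbers are substituted for some variables. So the argument for~(1) applies and gives the bound $N^{1/4}/3=2^{2^{s-2}}/3$.
\end{proof}

\section{Conclusion}

We have determined the complexity of the graded $\mu$-calculus with polynomial inequalities under the sole promise that its modalities are monotone. Satisfiability is \NExpTime-complete for sparse polynomials and \ExpTime-complete for dense ones. The exponential time bound of Hausmann and Schr\"oder also extends to increasing polynomials, to logarithmic degree, and to arity two, even with binary exponents. With binary exponents, arity three is already \NExpTime-hard. Negative coefficients add no expressive power to monotone modalities, but they can make formulae doubly exponentially shorter. We leave open the exact complexity for sparse polynomials of polylogarithmic degree, and the best constant in place of $4$ in the exponent $4^d$ of the cut-off bound.

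\end{document}
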